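# A first-order barrier at triple lines for multi-phase level-set optimisation on unfitted meshes

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove an order barrier for multi-phase level-set optimisation in three dimensions. The model problem is to minimise the total interface area under the boundary data of a flat 120° triple junction. The phases are assigned from the signs of the level-set functions by a decision tree with one leaf per phase, as in the colour and hierarchical methods. We allow any fixed number of level-set functions of any fixed polynomial degree, and mesh deformations of size $O(h^2)$. Consider any geometrically refined sequence of meshes with convex cells and total facet area $O(1/h)$, chosen independently of the junction. For almost every position of the triple line and every $\eta>0$, the error in the optimal value is eventually at least $h^{1+\eta}$. Two piecewise linear functions attain $O(h)$ on quasi-uniform meshes, so the exponent is sharp. The proof rests on an incidence estimate for Hölder perturbations of well-spaced lines. We also solve the planar problem for two piecewise linear hierarchical level sets on the standard triangular mesh, for an open set of data. On fine meshes, every global minimiser violates the general-position assumption of discrete shape calculus, and there are local minimisers whose error does not vanish under refinement.

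## 1. Introduction

Level-set methods describe a design made of several materials by the signs of several functions. The colour method [1] gives each sign pattern its own phase. The hierarchical method [2] tests the functions in turn and splits off one phase at a time. Combined with unfitted finite elements, both keep the interfaces sharp on a background mesh that is fixed before the design is known.

An exact shape calculus for such discretisations has recently been developed. Berggren [3] treated one piecewise linear level-set function. Wegert, Berggren and Challis [4] extended the calculus to several functions and implemented it by automatic differentiation. Their formulas for interface integrals require the zero sets to be in general position, which holds for almost all level-set functions. Manyer and Wegert [5] have since included deformed meshes, as a step towards the high-order geometry of Lehrenfeld's isoparametric method [6]. It is natural to ask whether these techniques can reach high order when three phases meet, and whether general position can be expected at an optimum.

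The closest earlier work on the first question that we know of is by Laurain [7]. He observed that smooth level-set functions usually produce a triple point with one angle equal to $\pi$, and proposed a lower envelope method in response. This observation does not give a lower bound for finite elements. A finite element function can have a crease on any mesh facet, and an optimiser is free to bend the triple line so that it follows the facets. Moreover, a mesh could be designed to offer facets in many directions.

Here we show that these freedoms cannot raise the order for the simplest problem with a triple line, the minimisation of area with flat 120° data. For the colour and hierarchical methods of any fixed degree, a mesh of convex cells with total facet area $A$ achieves error $\varepsilon$ for at most a fraction $A\varepsilon^{1-o(1)}$ of the positions of the triple line. No shape regularity is needed. On quasi-uniform meshes, the best possible order for almost every position is therefore one. We are not aware of an earlier lower bound of this kind, even for structured meshes.

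The main tool is a variant of the incidence theorem of Guth, Solomon and Wang [8, Theorem 1.3] for well-spaced tubes. Their tubes are straight, whereas our tubes of width $\varepsilon$ may wander by $\sqrt\varepsilon$. We use their separation of high and low frequencies and their induction on scales. To handle the wandering, we add a Fourier argument of the velocity averaging type [9].

Section 2 sets out the model problem. Section 3 locates the discrete triple line and treats structured meshes. Section 4 proves the main results, Theorem 4.4 and Corollary 4.5. Section 5 gives examples on sharpness and answers the question on general position for a planar problem. Section 6 concludes.

## 2. Multi-phase level-set designs

### 2.1. A three-phase model problem

Let $D=(-2,2)^3$ be the background domain. For $\theta=(a,v)\in\Theta=[-\frac12,\frac12]^2\times[-\frac12,\frac12]^2$, define the line
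$$\ell_\theta=\{(a+zv,z):z\in\mathbb R\}.$$
Note that $\Theta$ has measure one. A *flat junction* $Y$ with axis $\ell_\theta$ divides $\mathbb R^3$ into three 120° wedges around $\ell_\theta$, which carry three different phases.

We regard a partition as a function $u$ whose values are phases. Given a semialgebraic partition of $D$, we impose the boundary data by setting $u=Y$ outside $D$. The *interface* $\Gamma(u)$ is the closed set of points near which $u$ is not almost everywhere constant, and we take $u$ to be locally constant off $\Gamma(u)$. The objective and its error are
$$J_Y(u)=\operatorname{area}\big(\Gamma(u)\cap\overline D\big),\qquad E_Y(u)=J_Y(u)-J_Y(Y).$$
Thus a mismatch with the data on $\partial D$ is charged by its area. It is classical that $E_Y\ge0$, and this also follows from (3) below. Inside $D$, the objective is a sum of the interface integrals of [4, Theorems 3.15 and 3.18] with integrand one.

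**Remark 2.1.** The error also measures geometric accuracy. Suppose that $u$ uses only the three phases of $Y$. Let $n_{ij}$ be the unit normal from phase $i$ to phase $j$ on their interface $\Gamma_{ij}$. The corresponding normals of $Y$ have the form $n^Y_{ij}=b_j-b_i$ for constant vectors $b_i$. Applying the divergence theorem to $b_i$ on phase $i$, as in the paired calibrations of Lawlor and Morgan [10], gives
$$E_Y(u)=\frac12\sum_{i<j}\int_{\Gamma_{ij}}|n_{ij}-n^Y_{ij}|^2\,\mathrm dS.$$

### 2.2. Discrete formulation

A *mesh* $\mathcal T$ is a finite partition of $\overline D$ into convex polyhedra. Its skeleton and total facet area are
$$\mathcal S=\bigcup_{K\in\mathcal T}\partial K,\qquad A(\mathcal T)=\sum_{K\in\mathcal T}\operatorname{area}(\partial K).$$
The level-set functions $\phi=(\phi_1,\dots,\phi_L)$ are nonzero polynomials of total degree at most $k$ on each cell. We do not require continuity between cells.

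A *labelling* $\mathsf c$ assigns a phase to each element of $\{-,+\}^L$. We call it a *tree labelling* if it is computed by a binary decision tree whose interior nodes each test one sign and whose leaves carry pairwise different phases. The colour and hierarchical methods are of this type. The basic example is
$$\Omega_1=\{\phi_1<0\},\qquad\Omega_2=\{\phi_1>0,\ \phi_2<0\},\qquad\Omega_3=\{\phi_1>0,\ \phi_2>0\}.\tag{1}$$
Up to signs and names, this is the description of two materials and void in [4, Section 2].

A *design* is a partition of $D$ of the form
$$u=\mathsf c\big(\operatorname{sign}\phi\circ\Phi^{-1}\big),$$
where $\Phi$ is a cell-wise polynomial homeomorphism of $\overline D$ and $\operatorname{sign}0=+$. Its *displacement* is $\|\Phi-\mathrm{id}\|_\infty$. The setting of [4] has $k=1$ and $\Phi=\mathrm{id}$. Isoparametric maps built from smooth level-set functions have displacement $O(h^2)$ [6].

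We say that $Y$ is *$\varepsilon$-resolved* if some design has displacement at most $\varepsilon$ and error $E_Y(u)\le\varepsilon$. Both $\phi$ and $\Phi$ may depend on $Y$.

In Sections 3 and 4, $\mathsf c$ is a tree labelling. The positive constants $c$, $C$ and $\varepsilon_0$ depend only on $\mathsf c$ and $k$, unless stated otherwise.

## 3. Locating the discrete triple line

### 3.1. The conceptual approach

A design with error $\varepsilon$ has a triple line near which it resembles a flat junction at every scale above $\varepsilon$. This is impossible inside a cell, so much of that line lies within $C\varepsilon$ of the skeleton. The line also has limited freedom: over a distance $r$, it can move sideways by only $C\sqrt{\varepsilon r}$.

We establish these facts in this section. In Section 4 we show that such curves overlap little when their axes are well separated. Hence the neighbourhood of the skeleton, which has volume at most $C\varepsilon A(\mathcal T)$, has room for only a limited number of them.

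### 3.2. Junctions inside a cell

Let $Z$ be the open cylinder of radius one and length two centred at the origin. In the next lemma, $Y$ is a flat junction around the axis of $Z$.

**Lemma 3.1.** *There is $\kappa>0$ with the following property. Let $f_1,\dots,f_L$ be nonzero polynomials of degree at most $k$ on $\mathbb R^3$, and let $\Psi:Z\to\mathbb R^3$ be continuous with $\|\Psi-\mathrm{id}\|_\infty\le\kappa$. Then $\mathsf c(\operatorname{sign}f\circ\Psi)$ differs from $Y$ on a subset of $Z$ of volume at least $\kappa$.*

*Proof.* Up to rotation there are finitely many choices of $Y$, so we may fix one. Suppose that there are counterexamples with $\kappa\to0$. Normalise the coefficient vectors by positive factors and pass to a subsequence, so that the polynomials converge to nonzero limits $f_i$. The signs converge wherever no $f_i$ vanishes. Hence $\mathsf c(\operatorname{sign}f)=Y$ almost everywhere in $Z$.

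Descend the tree for as long as the tested polynomial has one sign almost everywhere in $Z$. Since $Y$ is not constant, we reach a node whose polynomial $g$ takes both signs. The two subtrees of this node have no phase in common. Therefore $g$ has one sign almost everywhere on each wedge, and it changes sign across one of the three half-planes.

Write $g=l^mg_0$, where the linear form $l$ vanishes on that half-plane and does not divide $g_0$. Since $g_0\ne0$ on a dense subset of $\{l=0\}$, the exponent $m$ is odd. Thus $g$ also changes sign across the opposite half-plane. That half-plane lies inside the third wedge, which is a contradiction. ∎

### 3.3. Planar sections

Let $Y_0$ be the planar 120° partition centred at the origin. Its legs have unit directions $\tau_1,\tau_2,\tau_3$, whose sum is zero. Let $B$ be the open disc of radius $5$ about the origin.

**Lemma 3.2.** *Let $u$ be a planar partition that is locally constant off a finite graph $G$ with piecewise smooth edges. Suppose that $u$ and $G$ agree with $Y_0$ and its legs outside a compact subset of $B$. Then $e=\operatorname{length}(G\cap B)-15$ is nonnegative, and there is a point $p$ such that:*

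1. *$|p|\le C\sqrt e$;*
2. *$G$ has length at most $6R+e$ in every disc of radius $R$;*
3. *for $R\ge e$, the partitions $u$ and $Y_0(\cdot-p)$ differ on an area of at most $CR\sqrt{eR}$ in $B(p,R)$.*

*Proof.* The three points $5\tau_i$ lie in one component of $G\cap\overline B$. Otherwise, one of them lies in a component that contains neither of the others. A path running alongside that component would then join two different phases without meeting $G$.

Consequently, $G$ contains three arcs $\gamma_i$ with disjoint interiors, leading from a common point $p$ to the points $5\tau_i$. Extend them to infinity along the legs of $Y_0$. With $t$ the unit tangent, set $e_i=\int_{\gamma_i}(1-t\cdot\tau_i)$, and let $e_0$ be the length of the rest of $G$. Since $\sum_i\tau_i\cdot(5\tau_i-p)=15$, we have
$$e=e_0+e_1+e_2+e_3,$$
and all four terms are nonnegative. For $x\in\gamma_i$, it follows that $|x-p|-\tau_i\cdot(x-p)\le e$, and hence
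$$\big|x-p-|x-p|\tau_i\big|^2\le2e|x-p|.\tag{2}$$
Taking $x=5\tau_i$ bounds the component of $p$ normal to each $\tau_i$ by $\sqrt{20e}$. This proves the first claim. Between its first and last visits to a disc of radius $R$, the arc $\gamma_i$ has length at most $2R+e_i$. This proves the second.

For the third claim, let $x\in B(p,R)$ have distance $d>\sqrt{2eR}+e$ from the legs of $Y_0(\cdot-p)$. Let $b$ be the unit bisector of the sector that contains $x$. For $r\ge0$, the point $x+rb$ has distance at least $d+\sqrt3\,r/2$ from these legs. This exceeds $\sqrt{2e(R+r)}$, because $\sqrt{2er}\le e+r/2$. By (2), the ray misses all three arcs.

The ray ends in the phase $Y_0(x-p)$. Thus $u(x)=Y_0(x-p)$ unless the ray meets the rest of $G$. Projecting along $b$ shows that this happens on an area of at most $2Re_0$ in each sector. Finally, the points with $d\le\sqrt{2eR}+e$ occupy an area of at most $CR\sqrt{eR}$. ∎

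### 3.4. Triple lines

We use orthonormal coordinates $(y,s)\in\mathbb R^2\times\mathbb R$ with origin $(a,0)$, where $s$ is arc length along $\ell_\theta$. Then $\overline D\subset B\times(-5,5)$ and $Y(y,s)=Y_0(y)$.

**Lemma 3.3.** *Suppose that $Y$ is $\varepsilon$-resolved with $\varepsilon\le\varepsilon_0$. There are a set $I\subset[-\frac12,\frac12]$ of measure at least $\frac12$ and points $X(s)=(p(s),s)$, $s\in I$, such that, for $s,s'\in I$,*
$$|p(s)|\le C\sqrt\varepsilon,\qquad|p(s)-p(s')|\le C\sqrt{\varepsilon(|s-s'|+\varepsilon)},\qquad\operatorname{dist}(X(s),\mathcal S)\le C\varepsilon.$$

*Proof.* Let $u$ be a resolving design, and let $(n_y,n_s)$ be the unit normal of $\Gamma=\Gamma(u)$. Since $\Gamma$ is semialgebraic of dimension two, almost every section of it is a finite graph. Lemma 3.2 then provides $e(s)$ and $p(s)$.

Define a nonnegative measure on $\mathbb R$ by
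$$m(H)=\int_He(s)\,\mathrm ds+\int_{\Gamma\cap(\mathbb R^2\times H)}(1-|n_y|)\,\mathrm dS.\tag{3}$$
The coarea formula gives $m(\mathbb R)=E_Y(u)\le\varepsilon$. Let $I$ consist of those $s\in[-\frac12,\frac12]$ for which Lemma 3.2 applies, $e(s)\le8\varepsilon$, and $m(H)\le8\varepsilon|H|$ for every interval $H$ centred at $s$. The second condition removes measure at most $\frac18$, by Markov's inequality. The third removes at most $\frac14$, by the weak-type Hardy–Littlewood inequality on the line, which holds with constant $2$. Thus $|I|\ge\frac12$, and the first estimate follows from Lemma 3.2.

We next compare different sections. Let $s\in I$, $R\ge8\varepsilon$, $H=[s-R,s+R]$ and $W=B(p(s),R)\times H$. Then $m(H)\le16\varepsilon R$, and Lemma 3.2 and the coarea formula give
$$\operatorname{area}(\Gamma\cap W)\le12R^2+m(H)\le14R^2.$$
Since $n_s^2\le2(1-|n_y|)$, the projection of $\Gamma\cap W$ along the axis has area at most
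$$\int_{\Gamma\cap W}|n_s|\,\mathrm dS\le\sqrt{2m(H)}\sqrt{14R^2}\le CR\sqrt{\varepsilon R}.$$
For $y\in B(p(s),R)$ outside this projection, $u(y,\cdot)$ is constant on $H$. Together with Lemma 3.2, this yields
$$\operatorname{area}\{y\in B(p(s),R):u(y,s')\ne Y_0(y-p(s))\}\le CR\sqrt{\varepsilon R}\qquad\text{for }|s'-s|\le R.\tag{4}$$

Now let $s,s'\in I$, $q=p(s')-p(s)$ and $R=|s-s'|+8\varepsilon+4|q|$. Choose a leg direction $\tau$ such that the component of $q$ normal to $\tau$ has length at least $|q|/2$. The partitions $Y_0(\cdot-p(s))$ and $Y_0(\cdot-p(s'))$ differ on the parallelogram
$$\{p(s)+r\tau+\lambda q:\ 2|q|\le r\le R-|q|,\ 0<\lambda<1\},$$
whose area is at least $R|q|/8$. By (4), and by Lemma 3.2 in $B(p(s'),2R)$, this area is at most $CR\sqrt{\varepsilon R}$. Hence $|q|^2\le C\varepsilon(|s-s'|+\varepsilon+|q|)$, which gives the second estimate.

Finally, take $R=C_*\varepsilon$. By (4), the design differs from a translate of $Y$ on a volume of at most $CC_*^{-1/2}R^3$ in $W$. Fix $C_*\ge\max(8,1/\kappa)$ so that $CC_*^{-1/2}<\kappa$. For small $\varepsilon_0$, the point $X(s)$ lies in $D$. If its distance from $\mathcal S$ exceeded $3R$, then $W$ and $\Phi^{-1}(W)$ would lie in one cell. Rescaling by $1/R$ about $X(s)$ would then contradict Lemma 3.1. ∎

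This already settles the case of structured meshes.

**Theorem 3.4.** *Let $0<h\le1$, and suppose that every ball of radius $h$ meets at most $N$ facets. Suppose also that the unit direction $t$ of the axis of $Y$ satisfies $|t\cdot n|\ge\alpha>0$ for every unit facet normal $n$. If $Y$ is $\varepsilon$-resolved, then $\varepsilon\ge c\alpha^2h/N$.*

*Proof.* We may assume that $\varepsilon/h$ is smaller than a suitable constant. Choose an interval $H$ of length $h$ with $|I\cap H|\ge h/4$. By Lemma 3.3, the $C\varepsilon$-neighbourhoods of the points $X(s)$, $s\in I\cap H$, lie in one ball of radius $h$. Each of these points is therefore within $C\varepsilon$ of one of at most $N$ facets. If $X(s)$ and $X(s')$ are this close to the same facet, then
$$\alpha|s-s'|\le C\varepsilon+C\sqrt{\varepsilon(|s-s'|+\varepsilon)},$$
so $|s-s'|\le C\varepsilon/\alpha^2$. It follows that $h/4\le CN\varepsilon/\alpha^2$. ∎

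Cartesian meshes, and their subdivisions by a fixed pattern, have finitely many facet normals. On these meshes, Theorem 3.4 applies to almost every axis, with $\alpha$ and $N$ independent of $h$.

## 4. Lower bounds on arbitrary meshes

A general mesh may contain facets that are nearly parallel to any given axis. We must therefore consider many axes at once.

### 4.1. Preliminaries

In Sections 4.1 and 4.2, $|\cdot|$ denotes the maximum norm and all constants are absolute. For a finite family of points $x_i\in\mathbb R^2$, let $N(\delta)$ count the ordered pairs with $|x_i-x_{i'}|\le\delta$, including those with $i=i'$.

By the Cauchy–Schwarz inequality, $N(\delta)$ is comparable to the sum of the squared numbers of points in the cells of a grid of side $\delta$. The same holds for rectangular grids in any fixed dimension. In particular, $N(5\delta)\le CN(\delta)$.

**Lemma 4.1.** *We have*
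$$cN(\delta)\le\delta^2\int_{|\xi|\le1/\delta}\Big|\sum_ie^{-\mathrm i\xi\cdot x_i}\Big|^2\mathrm d\xi\le CN(\delta).$$
*If $|x_i'-x_i|\le\eta\delta$ for all $i$, with $\eta\le2$, then*
$$\delta^2\int_{|\xi|\le1/\delta}\Big|\sum_i\big(e^{-\mathrm i\xi\cdot x_i}-e^{-\mathrm i\xi\cdot x_i'}\big)\Big|^2\mathrm d\xi\le C\eta^2N(\delta).$$

*Proof.* Scale to $\delta=1$. The Fejér kernel $\int(1-|\xi_1|)_+(1-|\xi_2|)_+e^{\mathrm i\xi\cdot x}\,\mathrm d\xi$ is nonnegative, and it is at least $c$ for $|x|\le1$. Summing it over $x=x_i-x_{i'}$ gives the lower bound.

For the upper bounds, choose a smooth $\rho\ge0$ of integral one, supported in $|x|\le\frac12$. Then $|\hat\rho|\ge\frac12$ on $|\xi|\le1$. Apply Plancherel's theorem to $\sum_i\rho(\cdot-x_i)$ and to $\sum_i[\rho(\cdot-x_i)-\rho(\cdot-x_i')]$. The terms of the second sum are bounded by $C\eta$ and supported within $\frac52$ of $x_i$. The squared $L^2$ norms are thus at most $CN(1)$ and $C\eta^2N(5)$, respectively. ∎

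### 4.2. Overlap of perturbed lines

Let $\varepsilon=4^{-j}$ for an integer $j\ge2$, and let $\mathcal L\subset\Theta$ be a $\sqrt\varepsilon$-separated set with $n$ elements. For each $\theta=(a,v)\in\mathcal L$, consider a curve $\gamma_\theta(z)=a+zv+y_\theta(z)$, where
$$|y_\theta(z)|\le\sqrt\varepsilon,\qquad|y_\theta(z)-y_\theta(z')|\le\sqrt{\varepsilon|z-z'|}\qquad\text{for all }z,z'\in\mathbb R.\tag{5}$$
With the weight $\chi(z)=e^{-|z|}$, we measure the overlap at width $\delta$ and angle $\beta$ by
$$P(\delta,\beta)=\sum_{\substack{\theta,\theta'\in\mathcal L\\|v-v'|\le\beta}}\ \int_{\{|\gamma_\theta(z)-\gamma_{\theta'}(z)|\le\delta\}}\chi(z)^2\,\mathrm dz.$$

At coarse scales, separation gives
$$P(\delta,\beta)\le C(\beta\delta/\varepsilon)^2n\qquad\text{for }\delta,\beta\ge\sqrt\varepsilon.\tag{6}$$
Indeed, fix $\theta$ and $z$. The slope $v'$ lies in one of $C\beta^2/\varepsilon$ squares of side $\sqrt\varepsilon$. For each such square, $a'$ is confined to a square of side $C(1+|z|)\delta$. There are thus at most $C(1+|z|)^2(\beta\delta/\varepsilon)^2$ choices of $\theta'$, and integration gives (6).

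The critical scales are those with $\beta\delta=\varepsilon$. A *dyadic* number is an integer power of two. Define
$$M(\beta)=\max\{P(\varepsilon/b,b):\ b\text{ dyadic},\ \sqrt\varepsilon\le b\le\beta\},$$
with $M(\beta)=0$ for $\beta<\sqrt\varepsilon$.

**Lemma 4.2.** *Let $\delta\in[\varepsilon,\sqrt\varepsilon]$ and $\beta\in[\varepsilon/\delta,1]$ be dyadic, and set $\mu=\beta\delta/\varepsilon$. Then*
$$P(\delta,\beta)\le C\mu^2n+Cj^2\mu\,M(\beta/\mu).$$

*Proof.* For a half-open square $Q$ of slopes, set
$$F_Q(\xi,z)=\chi(z)\sum_{\theta\in\mathcal L:\ v\in Q}e^{-\mathrm i\xi\cdot\gamma_\theta(z)}.$$
Let $P_Q(r)$ be the overlap at width $r$ of the pairs with both slopes in $Q$. Let $Q$ range over a grid of side $\beta$. Grid counting for the points $(\gamma_\theta(z),v)\in\mathbb R^4$, followed by Lemma 4.1, gives
$$P(\delta,\beta)\le C\sum_QP_Q(\delta)\le C\delta^2\sum_Q\iint_{|\xi|\le1/\delta}|F_Q|^2\,\mathrm d\xi\,\mathrm dz.\tag{7}$$
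By Lemma 4.1 and (6), the frequencies $|\xi|\le1/\sqrt\varepsilon$ contribute at most $C\delta^2\varepsilon^{-1}P(\sqrt\varepsilon,\beta)\le C\mu^2n$.

The other frequencies form the annuli $\mathcal A_r=\{1/(2r)<|\xi|\le1/r\}$, with $r$ dyadic and $\delta\le r<\sqrt\varepsilon$. Fix $r$ and set
$$b=\varepsilon/r,\qquad l=r^2/\varepsilon\le1,\qquad H=\beta/b.$$
Then $bl=r$, and $H$ is an integer between $1$ and $2^j$. Divide $Q$ into $H^2$ squares $q$ of side $b$ with centres $v_q$, and put $G_q=e^{\mathrm iz\xi\cdot v_q}F_q$.

Suppose that $v\in q$ and that $z$ changes by $t\in(0,l]$. By (5), the point $\gamma_\theta(z)-zv_q$ moves by at most
$$bt+\sqrt{\varepsilon t}\le2r\sqrt{t/l}.$$
Also, $|\chi(z+t)-\chi(z)|\le C\sqrt{t/l}\,\chi(z)$. Lemma 4.1 therefore yields
$$r^2\iint_{\mathcal A_r\times\mathbb R}|G_q|^2\le CP_q(r),\qquad r^2\iint_{\mathcal A_r\times\mathbb R}|G_q(\xi,z+t)-G_q(\xi,z)|^2\le C\frac tlP_q(r).$$

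Let a hat now denote the Fourier transform in $z$, with dual variable $\zeta$. For $\lambda\ge1$, the mean of $|e^{\mathrm it\zeta}-1|^2$ over $0<t<l/\lambda$ is at least $c$ when $l|\zeta|\ge\lambda$. Hence Plancherel's theorem gives
$$r^2\iint_{\xi\in\mathcal A_r,\ l|\zeta|\ge\lambda}|\hat G_q|^2\le C\lambda^{-1}P_q(r).$$
Set $\omega(\zeta)=\min(1+l|\zeta|,H)$. Summing over dyadic $\lambda\in[1,H]$, we obtain
$$r^2\iint_{\mathcal A_r\times\mathbb R}\omega(\zeta)|\hat G_q|^2\le CjP_q(r).\tag{8}$$

Now $\hat F_Q(\xi,\zeta)=\sum_q\hat G_q(\xi,\zeta+\xi\cdot v_q)$. For $\xi\in\mathcal A_r$, one coordinate of $\xi$ exceeds $1/(2r)$ in modulus. Along each of the $H$ rows of squares in that coordinate direction, the numbers $l(\zeta+\xi\cdot v_q)$ form an arithmetic progression with $H$ terms and step at least $\frac12$ in modulus. Therefore
$$\sum_{q\subset Q}\omega(\zeta+\xi\cdot v_q)^{-1}\le CjH.$$
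The Cauchy–Schwarz inequality with these weights, together with (8), gives
$$r^2\iint_{\mathcal A_r\times\mathbb R}|F_Q|^2\le Cj^2H\sum_{q\subset Q}P_q(r).$$

The sum of $P_q(r)$ over all $q$ and $Q$ is at most $P(r,b)$. This is at most $M(\beta/\mu)$, since $\sqrt\varepsilon\le b\le\varepsilon/\delta=\beta/\mu$. As $H=\mu r/\delta$, the annulus contributes at most $Cj^2\mu(\delta/r)M(\beta/\mu)$ to (7). Summing over $r$ finishes the proof. ∎

The factor $\mu$ in the last term of Lemma 4.2 can be recovered. Two transversal curves remain within distance $\mu\delta$ for about $\mu$ times as long as they remain within distance $\delta$.

**Proposition 4.3.** *Under (5), we have $P(\varepsilon,1)\le n\exp\big(C\sqrt{j\log j}\big)$.*

*Proof.* Fix a dyadic $\mu\ge16$. For dyadic $\beta\in(\sqrt\varepsilon,1]$, let $T(\beta)$ be the part of $P(\varepsilon/\beta,\beta)$ that comes from pairs with $|v-v'|>\beta/2$. We claim that
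$$T(\beta)\le C\mu^2n+Cj^2M(\beta/\mu).\tag{9}$$
If $\beta<\mu\sqrt\varepsilon$, then $T(\beta)\le P(\sqrt\varepsilon,\beta)\le C\mu^2n$ by (6).

Otherwise, consider a contributing pair. Put $\Delta=\gamma_\theta-\gamma_{\theta'}$, and choose $z_0$ with $|\Delta(z_0)|\le\varepsilon/\beta$. By (5),
$$|\Delta(z_0+t)-\Delta(z_0)-t(v-v')|\le2\sqrt{\varepsilon|t|}.$$
If $|\Delta(z_0+t)|\le\varepsilon/\beta$, then $\beta|t|/2\le2\varepsilon/\beta+2\sqrt{\varepsilon|t|}$, so $|t|\le25\varepsilon/\beta^2$. On the other hand, for every $|t|\le\mu\varepsilon/(4\beta^2)$,
$$|\Delta(z_0+t)|\le(1+\mu/4+\sqrt\mu)\,\varepsilon/\beta\le\mu\varepsilon/\beta.$$
Both ranges of $t$ lie in $[-1,1]$, where $\chi(z_0+t)$ is comparable to $\chi(z_0)$. Thus
$$T(\beta)\le C\mu^{-1}P(\mu\varepsilon/\beta,\beta).$$
Since $\mu\varepsilon/\beta\le\sqrt\varepsilon$, Lemma 4.2 applies and proves (9).

Sorting the pairs by the size of $|v-v'|$ gives
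$$P(\varepsilon/\beta,\beta)\le P(\sqrt\varepsilon,\sqrt\varepsilon)+\sum_{\substack{b\text{ dyadic}\\\sqrt\varepsilon<b\le\beta}}T(b).$$
By (6) and (9), it follows that
$$M(\beta)\le Cj\mu^2n+Cj^3M(\beta/\mu).$$
Starting from $\beta=1$, this recursion ends after at most $j/\log_2\mu+1$ steps. Hence
$$M(1)\le\mu^2n\,(Cj^3)^{j/\log_2\mu+2}.$$
The choice $\log_2\mu=4+\lceil\sqrt{j\log j}\rceil$ gives the result. ∎

### 4.3. The order barrier

We can now combine the two parts of the argument.

**Theorem 4.4.** *Fix a tree labelling and a degree $k$. For a mesh $\mathcal T$, let $\Theta_\varepsilon$ be the set of $\theta\in\Theta$ such that some flat junction with axis $\ell_\theta$ is $\varepsilon$-resolved. For $\varepsilon\le\varepsilon_0$, its outer Lebesgue measure satisfies*
$$|\Theta_\varepsilon|\le\varepsilon\,A(\mathcal T)\exp\Big(C\sqrt{\log(1/\varepsilon)\log\log(1/\varepsilon)}\Big).$$
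*The constants $C$ and $\varepsilon_0$ do not depend on the mesh.*

*Proof.* Choose $\varepsilon'=4^{-j}\in[C_1\varepsilon,4C_1\varepsilon)$, where $C_1$ is fixed below. Let $\mathcal L$ be a maximal $\sqrt{\varepsilon'}$-separated subset of $\Theta_\varepsilon$, with $n$ elements. Then $|\Theta_\varepsilon|\le Cn\varepsilon^2$.

For $\theta\in\mathcal L$, write the points of Lemma 3.3 in the fixed coordinates of $D$ as
$$X(s)=\big(a+z(s)v+y(s),\ z(s)\big).$$
Both $y(s)$ and $z(s)-s(1+v_1^2+v_2^2)^{-1/2}$ are linear functions of $p(s)$ with bounded coefficients. Choose a maximal $C_2\varepsilon$-separated subset $\{s_i\}$ of $I$. It has at least $1/(4C_2\varepsilon)$ elements. For $C_2\ge4$ large enough, Lemma 3.3 gives $|p(s_i)-p(s_{i'})|\le|s_i-s_{i'}|/4$. The heights $z_i=z(s_i)$ then satisfy
$$|z_i-z_{i'}|\ge|s_i-s_{i'}|/2\ge2\varepsilon\qquad\text{for }i\ne i'.$$

For $C_1$ large enough, the map $z_i\mapsto y(s_i)$ therefore obeys (5) with $\varepsilon'$ in place of $\varepsilon$. Extend each component to $\mathbb R$ by McShane's formula $\min_i\big(y(s_i)+\sqrt{\varepsilon'|z-z_i|}\big)$, and truncate at $\pm\sqrt{\varepsilon'}$. This defines curves $\gamma_\theta$ to which Proposition 4.3 applies.

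With the maximum norm in $x$, set
$$U_\theta=\big\{(x,z):\ |x-\gamma_\theta(z)|\le\varepsilon'/2,\ \ |z-z_i|<\varepsilon\text{ for some }i\big\}.$$
Each $U_\theta$ has volume at least $c\varepsilon^2$, and each of its points lies within $C\varepsilon$ of some $X(s_i)$. For small $\varepsilon_0$, it is thus contained in $\{|z|\le1\}$ and in
$$V=\{X\in D:\operatorname{dist}(X,\mathcal S)\le C\varepsilon\}.$$
Since the cells are convex, $V$ is covered by prisms of height $C\varepsilon$ over their facets. Hence $|V|\le C\varepsilon A(\mathcal T)$. The Cauchy–Schwarz inequality now gives
$$(cn\varepsilon^2)^2\le|V|\int\Big(\sum_{\theta\in\mathcal L}\mathbf 1_{U_\theta}\Big)^2\le C\varepsilon A(\mathcal T)\,\varepsilon^2P(\varepsilon',1).$$
By Proposition 4.3, $n\varepsilon^2\le C\varepsilon A(\mathcal T)\exp(C\sqrt{j\log j})$, as required. ∎

For a mesh with size parameter $h$, let $e_h(Y)$ be the infimum of $E_Y$ over all designs with displacement at most $C_0h^2$, where $C_0\ge0$ is fixed.

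**Corollary 4.5.** *Fix a tree labelling and a degree $k$. Let $\mathcal T_i$ be meshes with size parameters $h_i\le2^{-i}$ and $\sup_ih_iA(\mathcal T_i)<\infty$. For almost every $\theta\in\Theta$ and every $\eta>0$,*
$$e_{h_i}(Y)\ge h_i^{1+\eta}$$
*for all sufficiently large $i$ and all flat junctions $Y$ with axis $\ell_\theta$.*

*Proof.* Let $0<\eta<1$ and $\varepsilon_i=h_i^{1+\eta}$. For large $i$, we have $C_0h_i^2\le\varepsilon_i$, so $e_{h_i}(Y)<\varepsilon_i$ implies that $Y$ is $\varepsilon_i$-resolved. By Theorem 4.4, the axes for which this happens have outer measure at most $h_i^{\eta/2}$ for large $i$. These bounds are summable. Apply the Borel–Cantelli lemma for a sequence of values $\eta\to0$. ∎

**Remark 4.6.** Quasi-uniform meshes have $A(\mathcal T)=O(1/h)$. Graded shape-regular meshes with $N$ cells have $A(\mathcal T)\le C\sum_K|K|^{2/3}\le CN^{1/3}$, so the corollary applies with $h=N^{-1/3}$. The meshes must be chosen before the junction. A mesh fitted to a known axis places that axis in the exceptional set.

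## 5. Examples

### 5.1. First order is attained

Take the labelling (1), with $k=1$ and $\Phi=\mathrm{id}$, on a conforming, shape-regular, quasi-uniform tetrahedral mesh with cell diameters at most $h$. Let $g_2$ and $g_3$ be the signed distances to the two planes that bound the wedge of phase 1, taken negative in that wedge. Let $\phi_1$ be the nodal interpolant of $g=\max(g_2,g_3)$. Let $\phi_2=\pm(g_2-g_3)$, with the sign chosen to match $Y$.

Consider a cell at distance more than $2h$ from the axis. If it misses the plane $\{g_2=g_3\}$, then $\phi_1=g$ on the cell. If it meets that plane, then $|g|\ge(\sqrt3-1)h$ on the cell, so $\phi_1$ and $g$ have the same sign. In both cases the design equals $Y$ there.

The remaining $O(1/h)$ cells each carry interface area $O(h^2)$. Thus $e_h(Y)=O(h)$. Along any sequence of such meshes with $h_i\le2^{-i}$, Corollary 4.5 now gives
$$\lim_{i\to\infty}\frac{\log e_{h_i}(Y)}{\log h_i}=1$$
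for the labelling (1), for almost every axis and every fixed $k\ge1$.

### 5.2. Labellings that avoid the barrier

Some restriction on the labelling is necessary. Take the three pairwise differences of three affine functions as level-set functions, and label each point by the smallest of the three affine functions. This is the lower envelope description of [7]. It reproduces every flat junction exactly on every mesh.

For $k=1$, there is no intermediate behaviour. Fix any labelling and three of its phases. The tree property was used only in Lemma 3.1, to exclude the identity $\mathsf c(\operatorname{sign}f)=Y$ almost everywhere in $Z$. If no affine $f$ satisfies this identity, Theorem 4.4 holds for junctions of those three phases.

If some affine $f$ does satisfy it, replace each component that does not vanish on the whole axis by its value at one generic point of the axis in $Z$. The resulting functions reproduce $Y$ in all of $\mathbb R^3$. At least three of their zero planes contain the axis, which is a configuration excluded by [4, Assumption 3.6].

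### 5.3. Junction locking in two dimensions

The same assumption excludes intersections of two zero sets on a cell boundary. It holds for almost all level-set functions [4, Remark 3.11]. We now show that it can fail at every optimum, for an open set of data.

Let $D=(-2,2)^2$, meshed by squares of side $h$ that are cut along the direction $(1,1)$. The skeleton $\mathcal S$ consists of three families of *mesh lines*. Use the labelling (1), with $\Phi=\mathrm{id}$ and with $\phi_1,\phi_2$ in the continuous piecewise linear space $\mathcal V_h$. Define $J=J_Y$ by length, for a planar 120° junction $Y$ centred at $x^*\in D$.

Let the legs of $Y$ meet $\partial D$ at $A_1,A_2,A_3$, where $A_1$ separates phases 2 and 3. Put
$$F(x)=\sum_{i=1}^3|x-A_i|,\qquad\tau_i(x)=\frac{A_i-x}{|A_i-x|}.$$
The convex function $F$ has its unique minimum at $x^*$, and it is smooth and strongly convex near $x^*$. Constants may now depend on $Y$.

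**Theorem 5.1.** *Suppose that $\tau_1(x^*)$ makes an angle of less than $15^\circ$ with $(1,1)$. There are $r,h_0>0$ such that the following hold for $h\le h_0$.*

1. *The minimum of $J$ is $\min_{\mathcal S}F$. The interface of every global minimiser consists of three straight legs that meet on $\mathcal S$. In particular, it violates [4, Assumption 3.6].*
2. *For each mesh line $\Pi$ at distance $d\le r$ from $x^*$, there is a local minimiser in $\mathcal V_h^2$ whose junction lies on $\Pi$. The objective is not differentiable there, and the error is at least $cd^2$.*

*Proof.* Let $x$ be near $x^*$ and on a mesh line $\Pi$. The line makes an angle of less than $60^\circ$ with $\tau_1(x^*)$, so it passes through the sector at $x$ between $A_2$ and $A_3$. Let $g_2$ and $g_3$ be affine, zero on the lines $xA_2$ and $xA_3$, and negative in this sector. Scale them to agree on $\Pi$. Then $\phi_1=\max(g_2,g_3)$ belongs to $\mathcal V_h$. Take $\phi_2$ affine and zero on the line $xA_1$, with the appropriate sign. The resulting design $\phi^x$ has three straight legs from $x$, and $J(\phi^x)=F(x)$. For small $h$, the value $\min_{\mathcal S}F$ is therefore attained.

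Now consider any design with $J\le\min_{\mathcal S}F$. The boundary of phase 1, extended by $Y$, contains a simple polygonal path in $\overline D$ from $A_2$ to $A_3$ whose corners lie on $\mathcal S$. As in Lemma 3.2, the interface connects $A_1$ to this path. Let $x$ be the first point of contact. Then $F(x)\le J$, so $x$ tends to $x^*$ as $h\to0$.

Suppose that $x\notin\mathcal S$. Then $x$ lies on a straight piece of the path from $P\in\mathcal S$ to $Q=P+s\tau\in\mathcal S$, where $|\tau|=1$ and $s\le\sqrt2h$. Write $x=P+\lambda s\tau$ with $0<\lambda<1$. By convexity of the norm,
$$\begin{aligned}J&\ge|A_2-P|+s+|Q-A_3|+|x-A_1|\\&\ge F(x)+\lambda s(1+\tau_2(x)\cdot\tau)+(1-\lambda)s(1-\tau_3(x)\cdot\tau)\\&\ge F(x)+\lambda(1-\lambda)s/4.\end{aligned}$$
The last step uses that $2-|\tau_2(x)-\tau_3(x)|$ is close to $2-\sqrt3>\frac14$. On the other hand,
$$\min_{\mathcal S}F\le(1-\lambda)F(P)+\lambda F(Q)\le F(x)+C\lambda(1-\lambda)s^2.$$
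This is a contradiction for small $h$. Hence $x\in\mathcal S$ and $J=F(x)=\min_{\mathcal S}F$, so the interface consists of three straight legs. All three phases meet at $x$, so the boundaries of $\{\phi_1<0\}$ and $\{\phi_2<0\}$ intersect there. This proves the first claim.

For the second, let $x$ minimise $F$ on $\Pi$. For small $r$, it is close to $x^*$. Let $\psi\in\mathcal V_h^2$ be close to $\phi^x$. The derivative of $\psi_1$ in the direction of $\Pi$ has a fixed sign. Its zero set thus consists of two polygonal arcs that start at a point $x'\in\Pi$, with tangents close to $\tau_2(x)$ and $\tau_3(x)$. The zero set of $\psi_2$, followed from its end near $A_1$, first meets these arcs at a point $x''$ near $x$.

The three outer ends are joined to the points $A_i$ by the boundary mismatch, which is counted in $J$. If $x''\ne x'$, the direction of $x''-x'$ is close to $\tau_2(x)$ or $\tau_3(x)$, and both make an angle close to $120^\circ$ with $\tau_1(x')$. Therefore
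$$\begin{aligned}J(\psi)&\ge|x'-A_2|+|x'-A_3|+|x''-A_1|\\&\ge F(x')-\tau_1(x')\cdot(x''-x')\ \ge\ F(x)+\tfrac14|x''-x'|.\end{aligned}$$
Thus $\phi^x$ is a local minimiser.

In particular, take $\psi=\phi^x+(0,tw)$, where $w$ is a nodal basis function with $w(x)>0$. Then $x'=x$, and $|t|w(x)=|\psi_2(x)-\psi_2(x'')|$ is at most a constant times $|x''-x|$. The objective grows at least linearly in $|t|$ on both sides of zero, so it is not differentiable. Finally, strong convexity gives $F(x)-F(x^*)\ge cd^2$. ∎

There are thus at least $c/h$ geometrically distinct local minimisers. Keeping $d\in[r/2,r]$ as $h\to0$ gives local minimisers whose error stays bounded away from zero. Their limits violate the 120° condition, since $\sum_i\tau_i=-\nabla F$ vanishes only at $x^*$.

## 6. Summary, conclusions, and outlook

For area minimisation with a flat triple junction, tree labellings on a mesh chosen in advance are at best first-order accurate for almost every axis. The exponent cannot be raised by a higher fixed degree, by more level-set functions, by mesh deformations of size $O(h^2)$, or by any arrangement of convex cells with total facet area $O(1/h)$. In the planar problem of Section 5.3, the same obstruction forces optimal junctions onto mesh edges, where the interface formulas of [4] do not apply.

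The results leave open the routes of adapting the mesh to the triple line and of using a labelling such as the lower envelope. The latter needs derivatives for three zero sets that share an edge. We have not determined whether the subpolynomial factor in Theorem 4.4 can be removed on general meshes. We have also not treated unequal surface tensions, curved triple lines or compliance objectives.
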